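\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\Mat}{\operatorname{Mat}}

\begin{document}

\title{An Asymptotically Exact Test for Unique Low-Rank Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stress test of Singer and Cucuringu certifies that a pattern of observed entries determines a generic matrix of rank $d$. Unlike its counterpart in rigidity theory, it is only a sufficient condition, and it certifies no pattern with the minimum number of entries. We give a stronger randomized polynomial-time test for rectangular matrices of any rank, which we call the {\em layer test}. Every pattern that passes it is uniquely completable. Our main result is an asymptotic converse. Take any locally completable pattern, replace each entry by an $N\times N$ block, and multiply the rank by $N$. For all large $N$, the resulting pattern is uniquely completable over the complex numbers if and only if it passes the test. We also prove converses with explicit bounds for minimal patterns and for patterns with repeated columns. The test filters the common kernel of the stress matrices by subspaces on which a parameter count is tight, and examines one determinant for each layer of the filtration.
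\end{abstract}

\section{Introduction}

When do the observed entries of a low-rank matrix leave only one way to fill in the others? For a generic complex matrix the answer depends only on the rank $d$ and on the bipartite graph $G$ of observed positions \cite{KTT}. Singer and Cucuringu \cite{SC} approached the question through rigidity theory. They gave a randomized algorithm for {\em local} completion, which means that there are finitely many solutions. For {\em global} completion, which means that there is just one, they proposed a test on the rank of a stress matrix, modeled on the characterization of global rigidity in \cite{Connelly,GHT}. They also settled the case of rank one.

The stress condition turned out to be sufficient \cite{KTT,JJT16} but not necessary. The gap is widest for patterns with no redundant entries, because these have no nonzero stress at all. Later work supplied further sufficient conditions and treated special families \cite{JJT14,JJT16,PBN,Tsakiris,NT}. Garamv\"olgyi, Jackson, Jord\'an, and Vill\'anyi \cite{GJJV} showed that a bipartite graph is globally completable over the reals if it stays locally completable when any vertex is deleted, and noted that no characterization is known for $d\geq 2$. As far as we know, no efficient test for general patterns in the literature comes with a converse.

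We propose a test that does have a converse when the observations come in large blocks. It runs in randomized polynomial time, accepts only globally completable patterns, and accepts all patterns covered by the stress condition or the vertex deletion condition (Theorem \ref{thm:sound}). Let $G[N]$ be the pattern obtained from an $m\times n$ pattern $G$ by turning each entry into an $N\times N$ block, considered in rank $Nd$. Our main result is that for every locally completable $G$ and all sufficiently large $N$, the test decides global completion of $G[N]$ exactly (Theorem \ref{thm:main}). The stress test does not have this property: if $G$ has no redundant entries then it rejects every $G[N]$. For such $G$ we show that our test accepts $G$ itself as soon as $G[N]$ is globally completable for a single $N\geq m-d$ (Theorem \ref{thm:minimal}). We do not prove that the test is exact for every pattern.

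Several of our ideas come from elsewhere. The argument that all completions share the same stresses is Connelly's \cite{Connelly}, as adapted in \cite{KTT}. Our determinants are Schofield's semi-invariants for a star-shaped quiver \cite{Schofield}, and our layers are made of stable factors in the sense of King \cite{King}. The principle that a unique solution leaves such factors no room to vary underlies the geometric proofs of Fulton's conjecture \cite{Belkale,DW,BKR}. Those results concern subspaces in general position, and do not apply to the fixed coordinate subspaces of a completion problem. Our use of block matrices, of growing sequences of subspaces, and of a division algebra follows work on noncommutative rank \cite{IQS}, and the last proof of the paper uses an idea from the study of free loci of matrix pencils \cite{KV}.

Section \ref{sec:basic} collects definitions and quoted results. Section \ref{sec:test} presents the test and proves that it is efficient and that its positive answers are correct. Section \ref{sec:block} proves the converse for block patterns. Section \ref{sec:repeat} proves a converse with an explicit threshold for patterns with repeated columns. We close in Section \ref{sec:summary} with the questions that remain.

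\section{Completion theory: basic definitions and results}
\label{sec:basic}

We work over $\CC$. A {\em pattern} is a bipartite graph $G$ on $m$ rows and $n$ columns, and $\pi(X)$ is the list of entries of $X$ on the edges of $G$. We assume $1\leq d<m\leq n$, transposing if necessary. A matrix $X=UV^T$ of rank $d$ is {\em generic} if the entries of $U$ and $V$ are algebraically independent over $\mathbb{Q}$.

The pattern is {\em locally completable} if the differential $D\pi$ of $\pi$ on the manifold of rank-$d$ matrices is injective at a generic $X$. It is {\em minimal} if, in addition, it has exactly $d(m+n-d)$ edges. It is {\em globally completable} if a generic $X$ is the only matrix of rank at most $d$ with data $\pi(X)$. By Chevalley's theorem, uniqueness then holds on a Zariski open set that contains all generic matrices, including the real ones.

A {\em stress} at $X$ is an $m\times n$ matrix $\Omega$ supported on $G$ with $\Omega V=0$ and $U^T\Omega=0$. Equivalently, it is a linear form on the data that vanishes on the image of $D\pi$. The test of \cite{SC} is valid in the following form.

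\begin{theorem}[Kir\'aly, Theran, and Tomioka \cite{KTT}]\label{thm:KTT}
If $G$ is locally completable and a generic matrix has a stress of rank $m-d$, then $G$ is globally completable.
\end{theorem}

We use three standard facts about modules \cite{Lam}. Let $\mathcal{A}$ be a unital algebra of complex matrices, with Jacobson radical $\mathcal{J}$. First,
\begin{equation}\label{eq:radical}
\mathcal{J}=\{A\in\mathcal{A}:\ \operatorname{tr}(AB)=0\mbox{ for all }B\in\mathcal{A}\}.
\end{equation}
Second, the intersection of the maximal submodules of a finite-dimensional module $T$ is $\mathcal{J}T$. Third, by the density theorem, an algebra over $\CC$ contains an element that acts by any prescribed matrices on finitely many pairwise non-isomorphic finite-dimensional simple modules. We also need the generic division algebra.

\begin{theorem}[Amitsur, Procesi; see \cite{Procesi,Saltman}]\label{thm:AP}
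Let $\mathbb{F}$ be the field of rational functions in the entries of two or more $N\times N$ matrices of indeterminates, and let $Z\subseteq\mathbb{F}$ consist of the functions invariant under simultaneous conjugation. The $Z$-algebra $\mathcal{D}$ generated by these matrices is a division algebra of dimension $N^2$ over $Z$, and $\mathcal{D}\otimes_Z\mathbb{F}=\Mat_N(\mathbb{F})$.
\end{theorem}

\section{The layer test}
\label{sec:test}

It is convenient to allow repeated columns from the start. Let $R$ be the coordinate space that contains the columns, and let $F_1,\ldots,F_n$ be coordinate subspaces of $R$. A {\em pattern of multiplicity $N$} has columns $(j,k)$ for $j\leq n$ and $k\leq N$, and is considered in rank $Nd$. The missing positions of column $(j,k)$ span $F_j$, so this column is observed modulo $F_j$.

The pattern $G$ has multiplicity one, with $R=\CC^m$. The block pattern $G[N]$ has multiplicity $N$, with $R$ and $F_j$ replaced by their $N$-fold direct sums.

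\subsection{The reduced completion matrix}

A {\em column system of size $b$} is a vector space $W$ of dimension $bd$ together with vectors $w_{jk}\in W$ for $j\leq n$ and $k\leq b$. For subspaces $K'\subseteq K\subseteq R$ we define the {\em reduced completion matrix}
\begin{equation}\label{eq:C}
C_{K/K'}(W):\ \Hom(W,K/K')\longrightarrow\bigoplus_{j,k}\frac{K+F_j}{K'+F_j},\qquad
\varphi\longmapsto\bigl(\varphi(w_{jk})\bigr)_{j,k}.
\end{equation}
It depends linearly on the vectors $w_{jk}$. The dimension of its target minus that of its source is $b(\theta(K)-\theta(K'))$, where
\[
\theta(K)=\sum_{j=1}^n\dim\frac{K+F_j}{F_j}-d\dim K.
\]
If $K''\subseteq K'\subseteq K$, then $C_{K/K''}(W)$ is block triangular with diagonal blocks $C_{K'/K''}(W)$ and $C_{K/K'}(W)$.

Consider a pattern of multiplicity $N$. Let $M(K)$ be the smooth irreducible variety of matrices of rank exactly $Nd$ whose columns lie in $K$. Then $\pi$ maps $M(K)$ into
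\[
Y(K)=\bigoplus_{j,k}(K+F_j)/F_j.
\]
Every $X\in M(K)$ has columns $Uw_{jk}$, where $W$ is a system of size $N$ spanned by its vectors and $U:W\to K$ is injective. Let $L=U(W)$ be the column space.

\begin{lemma}\label{lem:diff}
The differential of $\pi$ on $M(K)$ is injective at $X$ if and only if $L\cap F_j=0$ for all $j$ and $C_{K/L}(W)$ is injective. Its image contains $Y(L)$, and modulo $Y(L)$ it is the image of $C_{K/L}(W)$.
\end{lemma}

\begin{proof}
Tangent vectors have columns $\dot Uw_{jk}+U\dot w_{jk}$. Those with $\dot U=0$ form the space $L^{nN}$. It is mapped onto $Y(L)$, and injectively exactly when $L\cap F_j=0$ for all $j$. Since the $w_{jk}$ span $W$, the quotient of the tangent space by $L^{nN}$ is $\Hom(W,K/L)$. The induced map to $Y(K)/Y(L)$ is (\ref{eq:C}).
\end{proof}

Column systems can be stacked. Given systems $W$ and $V$, choose a vector $\xi_{jk}\in W$ for each vector $v_{jk}$ of $V$. The {\em extension} $W\oplus_\xi V$ is the space $W\oplus V$ with the vectors $(w_{jk},0)$ and $(\xi_{jk},v_{jk})$. For $\xi=0$ it is the direct sum. Dropping the subscript $K/K'$, we have
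\begin{equation}\label{eq:ext}
C(W\oplus_\xi V)(\varphi,\psi)=\Bigl(C(W)\varphi,\ \bigl(\varphi(\xi_{jk})\bigr)_{j,k}+C(V)\psi\Bigr).
\end{equation}
This map is injective if $C(W)$ and $C(V)$ are, and invertible if they are.

\subsection{Tight subspaces and the stress kernel}

We call $L\subseteq R$ {\em admissible} if $L\cap F_j=0$ for all $j$ and $C_{R/L}(V)$ is injective for some system $V$ of size one. This is a Zariski open condition on $L$. By taking direct sums we see that $C_{R/L}(W)$ is then injective for a generic system $W$ of any size. By Lemma \ref{lem:diff}, $G$ is locally completable exactly when a generic $d$-dimensional $L$ is admissible.

Fix an admissible $L$. For every $K\supseteq L$ the map $C_{K/L}(V)$ is injective, so $\theta(K)\geq\theta(L)$. We call $K\supseteq L$ {\em tight} if $\theta(K)=\theta(L)$. Since $\theta$ is submodular, sums and intersections of tight subspaces are tight. If $K'\subseteq K$ are tight then $C_{K/K'}(W)$ is square. By block triangularity it is invertible whenever $C_{R/L}(W)$ is injective.

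Tight subspaces can be found by linear algebra.

\begin{lemma}\label{lem:module}
Let $K'\subseteq K$ be tight, write $C=C_{K/K'}$, and let $V$ be a system of size one on $\CC^d$ with $C(V)$ invertible. Let $\mathcal{A}$ be the algebra generated by the operators $C(V)^{-1}C(V')$, where $V'$ ranges over all systems of size one on $\CC^d$. The $\mathcal{A}$-submodules of $\Hom(\CC^d,K/K')$ are exactly the spaces $\Hom(\CC^d,P/K')$ with $P$ tight and $K'\subseteq P\subseteq K$.
\end{lemma}

\begin{proof}
If $v'_j=hv_j$ for a $d\times d$ matrix $h$, then $C(V)^{-1}C(V')\varphi=\varphi h$. Hence every submodule has the form $T=\Hom(\CC^d,P/K')$. For such a $T$, the spaces $C(V')T$ together span the target of $C_{P/K'}$, as we see by letting $V'$ have a single nonzero vector. So $T$ is a submodule exactly when $C(V)T$ is that whole target. Since $C(V)$ is injective, this means $\theta(P)=\theta(K')$.
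\end{proof}

Suppose that $C_{R/L}(W)$ is injective. The {\em stress kernel} $S(L,W)$ is the set of $x\in R$ such that, for every $(j,k)$, the vector with $x$ in position $(j,k)$ and zeros elsewhere lies in the image of $C_{R/L}(W)$. It is a subspace that contains every tight subspace. When $(L,W)$ comes from a matrix $X$, Lemma \ref{lem:diff} shows that
\[
S(L,W)=\{x:\ x^T\Omega=0\mbox{ for every stress $\Omega$ at $X$}\}.
\]
On the open set of pairs $(L,W)$ under consideration, the cokernels of $C_{R/L}(W)$ form a vector bundle, and $S$ is the kernel of a map of vector bundles. Therefore $\dim S$ is upper semicontinuous, and $S$ varies continuously where its dimension is smallest.

The stress kernel need not be tight a priori. If it is not, an extension makes it smaller.

\begin{lemma}\label{lem:shrink}
Let $V$ and $W$ be systems with $C_{R/L}(V)$ and $C_{R/L}(W)$ injective. Then $S(L,V\oplus_\xi W)\subseteq S(L,W)$ for every $\xi$. If $S(L,W)$ is not tight, the inclusion is strict for some $\xi$.
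\end{lemma}

\begin{proof}
Write $C=C_{R/L}$ and $S=S(L,W)$. By (\ref{eq:ext}), a vector $(0,\eta)$ is in the image of $C(V\oplus_\xi W)$ only if $\eta$ is in the image of $C(W)$. This gives the inclusion.

Suppose that equality holds for all $\xi$, and let $\eta$ lie in the target of $C_{S/L}(V)$. Then $(\eta,0)$ is in the image of $C(V\oplus_\xi W)$ for all $\xi$. Thus $\eta=C(V)\varphi$ for a unique $\varphi$, and $(\varphi(\xi_{jk}))_{j,k}$ is in the image of $C(W)$ for all $\xi$. Taking only one $\xi_{jk}$ nonzero shows that $\varphi$ has values in $S/L$. So $C_{S/L}(V)$ is onto, and $S$ is tight.
\end{proof}

\subsection{Global completion and layers}

We state the test for multiplicity one. Let $X$ be generic, with column space $L$ and column system $V$. The pattern {\em passes the layer test} if the following three conditions hold.
\begin{enumerate}
\item[(T1)] It is locally completable.
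\item[(T2)] The stress kernel $K_0=S(L,V)$ is tight.
\item[(T3)] Define $K_0\supsetneq K_1\supsetneq\cdots\supsetneq K_s=L$ by letting $K_{i+1}$ be the intersection of the maximal proper tight subspaces of $K_i$. For every $i<s$, every $d$-dimensional $L'\subseteq K_i$ with $L'\cap F_j=0$ for all $j$, and every system $V'$ of size one,
\begin{equation}\label{eq:layer}
\det C_{K_i/K_{i+1}}(V')=0\quad\Longrightarrow\quad\det C_{K_i/L'}(V')=0.
\end{equation}
\end{enumerate}
Both matrices in (\ref{eq:layer}) are square, because $\theta(L')=\theta(L)$. For $L'=L$ the implication is automatic. It asks that the singularities contributed by the layer $K_i/K_{i+1}$ stay in place when the column space moves inside $K_i$. This is a closed condition on $L'$, so it is enough to check a generic $L'$.

The outcome does not depend on $X$, since any two generic matrices are related by an automorphism of $\CC$. A pattern of multiplicity $N$ is tested as an ordinary pattern of rank $Nd$. This multiplies $\theta$ by $N$, so the tight subspaces are unchanged, and $V'$ becomes a system of size $N$.

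For example, let $d=2$ and consider the $8\times8$ pattern
\[
\left(\begin{array}{cc} A & B\\ ? & D\end{array}\right),
\]
where the $4\times4$ blocks $A$ and $D$ are fully observed and only the diagonal of $B$ is observed. No $3\times3$ minor has exactly one missing entry. Let $L_1$ and $L_2$ be the column spaces of $A$ and $D$, and put $K=L_1\oplus L_2$. The fully observed blocks force any element of the kernel of $C_{R/L}(V)$ to have values in $K/L$. For generic $L'\subseteq K$ we can identify $K/L'$ with $L_1$, and then
\[
C_{K/L'}(V')\varphi=\bigl(\varphi(v'_{i+4})_i\bigr)_{i=1}^4 .
\]
This square map is generically invertible, so (T1) holds and $K$ is tight. The stresses inside $A$ and $D$ give $K_0=K$. In particular, the stress test fails. A line in $L_1$ has at least three nonzero coordinates, so no tight subspace lies strictly between $L$ and $K$. There is thus a single layer. Its matrix does not depend on $L'$, and the pattern passes.

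Algorithm \ref{alg:layer} carries out the test in general.

\begin{algorithm}[h]
\caption{Layer test for global completion of $m\times n$ rank-$d$ matrices}\label{alg:layer}
\begin{algorithmic}[1]
\REQUIRE A bipartite graph $G$ of observed positions.
\STATE Draw a random $d$-dimensional subspace $L$ and a random system $V$. Reject unless $L\cap F_j=0$ for all $j$ and $C_{R/L}(V)$ is injective.
\STATE Compute $K_0=S(L,V)$. Reject unless $\theta(K_0)=\theta(L)$.
\STATE Compute the algebra $\mathcal{A}$ of Lemma \ref{lem:module} on $T=\Hom(\CC^d,K_0/L)$, and its radical $\mathcal{J}$ by (\ref{eq:radical}).
\STATE Read off $K_1,\ldots,K_s$ from $\mathcal{J}^iT=\Hom(\CC^d,K_i/L)$.
\STATE For each $i<s$, draw a random $L'\subseteq K_i$ and random systems $V',V''$. Compute $p_i(t)=\det C_{K_i/K_{i+1}}(V'+tV'')$ and $q_i(t)=\det C_{K_i/L'}(V'+tV'')$.
\STATE Accept if $p_i$ divides $q_i^{dm}$ for every $i<s$. Otherwise reject.
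\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sound}
A pattern that passes the layer test is globally completable. A pattern passes if it satisfies the hypothesis of Theorem \ref{thm:KTT}, or if it is locally completable and remains so after any one column is deleted. Algorithm \ref{alg:layer} decides whether a pattern passes, with error probability at most $\varepsilon$, in time polynomial in $m$, $n$ and $\log(1/\varepsilon)$.
\end{theorem}

\begin{proof}
Suppose that $G$ passes. Let $X$ be generic and let $X'$ have rank at most $d$, with $\pi(X')=\pi(X)$. The matrices that have rank less than $d$, or at which $D\pi$ is not injective, form a proper closed subset of the determinantal variety, defined over $\mathbb{Q}$. Its image has smaller dimension than the whole image, so it misses $\pi(X)$. Hence $X'$ has rank $d$, and its column space $L'$ and system $V'$ satisfy the conditions of Lemma \ref{lem:diff} with $K=R$. Moreover $\pi(X)$ is a smooth point of the closure of the image, and the images of $D\pi$ at $X$ and at $X'$ both equal the tangent space there. So $X$ and $X'$ have the same stresses, and $L'\subseteq K_0$.

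Assume that $L'\subseteq K_i$ with $i<s$. Write the columns of $X'$ as $U'v'_j$. They agree with those of $X$ modulo $F_j$, so
\[
U'v'_j\in L+F_j\subseteq K_{i+1}+F_j .
\]
Thus $U'$ modulo $K_{i+1}$ is in the kernel of $C_{K_i/K_{i+1}}(V')$. Since $C_{K_i/L'}(V')$ is injective, (\ref{eq:layer}) shows that this kernel is zero. So $L'\subseteq K_{i+1}$. By induction $L'=L$, and then $X'=X$ because $L\cap F_j=0$ for all $j$.

For the second assertion it is enough to show $K_0=L$. This is clear if some stress has rank $m-d$. Otherwise, suppose that $C_{R/L}(V)$ stays injective when any column is deleted, and let $x\in K_0$. The vector with $x$ in position $j$ equals $C_{R/L}(V)\varphi$ for some $\varphi$, and deleting column $j$ shows that $\varphi=0$. Hence $x\in L+F_j$ for all $j$. Every map with values in the span of $x$ then lies in the kernel of $C_{R/L}(V)$, so $x\in L$.

Finally, run the algorithm with indeterminates in place of the random numbers. Steps 3 and 4 produce the chain of (T3), by Lemma \ref{lem:module} and the facts in Section \ref{sec:basic}. One hypersurface lies in another exactly when this is so on a generic line, and $\deg p_i\leq dm$. So step 6 checks (\ref{eq:layer}), and this run gives the right answer.

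The algebra $\mathcal{A}$ has $nd$ generators and a basis of words of length at most $(dm)^2$, which can be found greedily. Likewise $\mathcal{J}^iT$ has a basis obtained by applying products of $i\leq m$ basis elements of $\mathcal{J}$ to coordinate vectors. Every quantity in the run therefore arises from a bounded number of rounds of multiplying polynomially many matrices and taking ratios of minors. It is a rational function of polynomial degree, with coefficients of polynomial length. There are polynomially many tests for zero. By the Schwartz--Zippel lemma \cite{Schwartz}, random integers of polynomial length give the same outcome in all of them with probability at least $1-\varepsilon$.
\end{proof}

\section{Block patterns}
\label{sec:block}

We now turn a failure of the test into two different completions.

\subsection{Constructing a second completion}

Consider a pattern of multiplicity $N$, an admissible $L$ of dimension $Nd$, and a tight $K$. Since $\theta(K)=\theta(L)=Nd(n-d)$, we have
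\[
\dim M(K)=Nd(\dim K+nN-Nd)=\dim Y(K).
\]
The matrices of $M(K)$ at which $D\pi$ is injective on the whole tangent space of $M(R)$ form a Zariski open subset $M^\circ(K)$. It is not empty, since it contains the matrices with column space $L$ and a generic column system. So $\pi(M^\circ(K))$ is a constructible set of full dimension, and is dense in $Y(K)$ in the usual topology.

We call $K$ {\em ambiguous} if there are two distinct points of $M(K)$ with the same data, at both of which $\pi:M(K)\to Y(K)$ has invertible differential.

\begin{lemma}\label{lem:amb}
Let $K$ be ambiguous. Then every tight subspace containing $K$ is ambiguous. If $M(K)$ contains a generic matrix, then the pattern is not globally completable.
\end{lemma}

\begin{proof}
Disjoint neighborhoods of the two points are mapped biholomorphically onto the same open set. So the two points can be moved into any nonempty Zariski open subset of $M(K)$. For the first assertion use $M^\circ(K)$. For the second, if the pattern were globally completable, we could use the intersection of $M(K)$ with the open set on which completion is unique, which is a contradiction.
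\end{proof}

An {\em obstruction of size $b$} consists of tight subspaces $K'\subsetneq K$ with no tight subspace strictly between them, an admissible $L'\subseteq K$ with $\dim L'=\dim L$, and a system $W$ of size $b$, such that
\[
C_{K/K'}(W)\mbox{ is singular}\qquad\mbox{and}\qquad C_{K/L'}(W)\mbox{ is invertible}.
\]

Suppose that the generic column space is admissible and that the pattern satisfies (T2) but fails (T3). Then it has an obstruction of size $N$ with $K\subseteq K_0$. Indeed, let $K=K_i$, $L'$ and $W$ violate (\ref{eq:layer}). A nonzero element of the kernel of $C_{K_i/K_{i+1}}(W)$ stays nonzero modulo some maximal proper tight subspace $K'$ of $K$. Admissible subspaces are dense in the Grassmannian of $K$, because $L$ is one, so a small perturbation makes $L'$ admissible.

The next proposition is the central step.

\begin{proposition}\label{prop:key}
If a pattern of multiplicity $N$ has an obstruction of size $b$ with $b+\dim(K/K')-1\leq N$, then $K$ is ambiguous.
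\end{proposition}

\begin{proof}
We first enlarge $W$ until the kernel of $C_{K/K'}(W)$ contains a surjective map. Fix a generic system $V$ of size one, so that $C_{K/K'}(V)$ and $C_{K/L'}(V)$ are invertible. Let $\varphi\neq0$ be in the kernel of $C_{K/K'}(W)$, with image $P/K'$.

If $P\neq K$, then $P$ is not tight, so $\theta(P)>\theta(K')$. Hence some vector $\eta=(\eta_j)$ in the target of $C_{P/K'}(V)$ is not in its image. Choose $\xi_j\in W$ with $\varphi(\xi_j)=-\eta_j$ modulo $K'+F_j$, and put $\psi=C_{K/K'}(V)^{-1}\eta$. The image of $\psi$ is not contained in $P/K'$. By (\ref{eq:ext}), the map $(\varphi,\psi)$ is in the kernel of $C_{K/K'}(W\oplus_\xi V)$, and its image is strictly larger than that of $\varphi$. If $P=K$, we take $\xi=0$ and $\psi=0$ instead. In both cases $C_{K/L'}(W\oplus_\xi V)$ is invertible.

After $N-b$ such steps we have a system $W$ of size $N$, with $C_{K/L'}(W)$ invertible, and a surjection $\varphi:W\to K/K'$ in the kernel of $C_{K/K'}(W)$. In particular $\dim(K/K')\leq Nd$. We may therefore perturb $L'$ so that it maps onto $K/K'$, keeping $C_{K/L'}(W)$ invertible. Now $W$ and $L'$ have the same dimension and both map onto $K/K'$. So there is an isomorphism $U:W\to L'$ that equals $\varphi$ modulo $K'$.

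Let $X$ be the matrix with columns $Uw_{jk}$. The $w_{jk}$ span $W$, because $C_{K/L'}(W)$ is injective and $K\neq L'$. Thus $X\in M(K)$, and by Lemma \ref{lem:diff} the map $\pi:M(K)\to Y(K)$ has invertible differential at $X$. The column space $L'$ of $X$ is not contained in $K'$. Nevertheless $Uw_{jk}\in K'+F_j$ for all $j,k$, since $\varphi$ is in the kernel. Hence
\[
\pi(X)\in Y(K').
\]
As $K'$ is tight, there is $X_1\in M^\circ(K')$ with $\pi(X_1)$ as close to $\pi(X)$ as we wish. The inverse function theorem gives $X_2\in M(K)$ near $X$ with $\pi(X_2)=\pi(X_1)$. The columns of $X_1$ lie in $K'$ and those of $X_2$ do not all lie in $K'$, so $X_1\neq X_2$. The differential on $M(K)$ is invertible at both points.
\end{proof}

\subsection{Minimal patterns}

The spaces $R$ and $F_j$ of $G[a+b]$ are the direct sums of those of $G[a]$ and $G[b]$. For subspaces that respect this decomposition, the maps (\ref{eq:C}) are direct sums and $\theta$ is additive. So direct sums of admissible subspaces are admissible, and direct sums of tight subspaces are tight. In particular, if $G$ is locally completable, then the generic column space of every $G[N]$ is admissible, and $G[N]$ is locally completable.

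Obstructions carry over as well. If $(K,K',L',W)$ is an obstruction for $G[a]$ and $L_b$ is an admissible subspace of dimension $bd$ for $G[b]$, then
\begin{equation}\label{eq:pad}
(K\oplus L_b,\ K'\oplus L_b,\ L'\oplus L_b,\ W)
\end{equation}
is an obstruction for $G[a+b]$, because the quotients are unchanged. Its size is the same, while the multiplicity has grown.

\begin{theorem}\label{thm:minimal}
Let $G$ be minimal in rank $d$. If $G[N]$ is globally completable in rank $Nd$ for some $N\geq m-d$, then $G$ passes the layer test.
\end{theorem}

\begin{proof}
Since $G$ is minimal, $C_{R/L}(V)$ is invertible. So $K_0=\CC^m$ is tight, and (T1) and (T2) hold. If (T3) fails, there is an obstruction of size one, with $\dim(K/K')\leq m-d$. By (\ref{eq:pad}) and Proposition \ref{prop:key}, the subspace $K\oplus L^{N-1}$ is ambiguous for $G[N]$. The whole space $(\CC^m)^N$ is tight, so Lemma \ref{lem:amb} shows that $G[N]$ is not globally completable.
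\end{proof}

Informally, the test recognizes every minimal pattern whose uniqueness does not depend on the entries commuting with one another.

\subsection{General patterns}

Let $G$ be locally completable. Let $(L_N,W_N)$ come from a generic matrix for $G[N]$, and put $S_N=S(L_N,W_N)$ and $k(N)=\dim S_N$. When two such pairs occur together we choose them independently.

\begin{proposition}\label{prop:stable}
There are integers $\kappa$ and $N_1$ such that, for all $N\geq N_1$, the space $S_N$ is tight and has dimension $\kappa N$.
\end{proposition}

\begin{proof}
The reduced completion matrix of the pair $(L_a\oplus L_b,\,W_a\oplus W_b)$ is a direct sum of four injective maps. Two of them are those of $(L_a,W_a)$ and $(L_b,W_b)$. Therefore
\begin{equation}\label{eq:sum}
S(L_a\oplus L_b,\,W_a\oplus W_b)\subseteq S_a\oplus S_b ,
\end{equation}
and semicontinuity gives $k(a+b)\leq k(a)+k(b)$. By Fekete's lemma, $k(N)/N$ converges.

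Next we show that $N$ divides $k(N)$. Write $X=UV^T$, where $U$ and $V^T$ are arrays of $N\times N$ blocks of indeterminates, and apply Theorem \ref{thm:AP} to the tuple $x$ of these blocks. The stress kernel is a subspace of $\mathbb{F}^{mN}$ of dimension $k(N)$. Let $H\subseteq\Mat_N(\mathbb{F})^m$ consist of the $mN\times N$ matrices whose columns lie in it. Then $H$ is a right $\Mat_N(\mathbb{F})$-module of dimension $Nk(N)$ over $\mathbb{F}$.

Conjugating all blocks by $g\in GL_N(\CC)$ replaces $X$ by $(I\otimes g)X(I\otimes g^{-1})$. This preserves the block pattern, and multiplies the stress kernel by $I\otimes g$. So $H$ is stable under the action
\[
(g\cdot A)(x)=(I\otimes g)\,A(g^{-1}xg)\,g^{-1}.
\]
The action fixes $\mathcal{D}^m$ pointwise. In the coordinates given by a $Z$-basis of $\mathcal{D}^m$, it is therefore the action on $\mathbb{F}$ applied to each coordinate. The reduced echelon basis of $H$ in these coordinates is unique, hence invariant, and so it lies in $\mathcal{D}^m$. It follows that $H\cap\mathcal{D}^m$ has dimension $Nk(N)$ over $Z$. It is also a right vector space over $\mathcal{D}$, so $N^2$ divides $Nk(N)$.

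Thus $k(N)/N$ is a convergent sequence of integers, and equals a constant $\kappa$ for $N\geq N_1$. Suppose that $S_N$ is not tight for some $N\geq N_1$. By Lemma \ref{lem:shrink} there is a system $W=W_N\oplus_\xi W_N$ of size $2N$ with $\dim S(L_N,W)<k(N)$. Since $S(L_N\oplus L_N,W)$ is the direct sum of two copies of $S(L_N,W)$, we get $k(2N)<2k(N)$, a contradiction.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $G$ be any pattern that is locally completable in rank $d$. There is an $N_0$ such that, for every $N\geq N_0$, the pattern $G[N]$ is globally completable in rank $Nd$ if and only if it passes the layer test. The answer is the same for all $N\geq N_0$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:stable}, conditions (T1) and (T2) hold for $N\geq N_1$. If (T3) also holds for all $N\geq N_1$, we are done by Theorem \ref{thm:sound}. Otherwise fix $a\geq N_1$ for which it fails. We show that $G[N]$ is not globally completable when $N=a+b$ and $b\geq\max(N_1,am)$. By Theorem \ref{thm:sound} it then also fails the test.

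The pattern $G[a]$ has an obstruction of size $a$ with $K\subseteq S_a$ and $\dim(K/K')\leq am$. By (\ref{eq:pad}) and Proposition \ref{prop:key}, the subspace $K\oplus L_b$ is ambiguous for $G[N]$. By Lemma \ref{lem:amb}, so is the larger tight subspace
\[
K^*=S_a\oplus S_b .
\]
It remains to pass from this special subspace to a generic one.

Since $K^*$ is tight, equality holds in (\ref{eq:sum}). So $K^*$ is a stress kernel of the smallest possible dimension, $\kappa N$. Choose generic matrices $X_t$ for $G[N]$ whose pairs converge to $(L_a\oplus L_b,\,W_a\oplus W_b)$. Their stress kernels $K^{(t)}$ converge to $K^*$. They are tight, so $\theta(K^{(t)})=\theta(K^*)$, and hence
\[
\sum_j\dim(K^{(t)}+F_j)=\sum_j\dim(K^*+F_j).
\]
For large $t$, each term on the left is at least the corresponding term on the right. So the terms are equal, and $Y(K^{(t)})$ converges to $Y(K^*)$.

Choose $g_t\in GL(R)$ tending to the identity with $g_tK^*=K^{(t)}$. Choose a linear projection $\rho$ of $Y(R)$ onto $Y(K^*)$. For large $t$ it is injective on $Y(K^{(t)})$. The holomorphic maps $X\mapsto\rho\,\pi(g_tX)$ on $M(K^*)$ converge locally uniformly to $\pi$. Let $y$ be the common data of the two points that make $K^*$ ambiguous. By the inverse function theorem, for large $t$ these maps take the value $y$, with invertible differential, near each of the two points. So $K^{(t)}$ is ambiguous. Since $M(K^{(t)})$ contains the generic matrix $X_t$, Lemma \ref{lem:amb} completes the proof.
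\end{proof}

\section{Patterns with repeated columns}
\label{sec:repeat}

The proof of Theorem \ref{thm:main} gives no bound on $N_0$. A polynomial bound is available when the number of rows exceeds the rank by a fixed amount.

\begin{theorem}\label{thm:repeat}
Consider a pattern of multiplicity $N$ with $Nd+c$ rows, $c\geq1$, whose generic column space is admissible. If $N\geq 2d^2c^2+c$, then the pattern is globally completable in rank $Nd$ if and only if it passes the layer test.
\end{theorem}

Every locally completable $G$ gives such patterns, with $c=m-d$: repeat each column $N$ times and append $(N-1)d$ fully observed rows. Indeed, a generic column space $L$ meets $\CC^m$ in a generic $d$-dimensional subspace, and the two have the same reduced completion matrices.

\begin{proof}
Condition (T1) holds by Lemma \ref{lem:diff}. Start with a generic system of size one and apply Lemma \ref{lem:shrink} repeatedly, with $V$ of size one. Since $\dim(R/L)=c$ and $L$ is tight, we reach a tight stress kernel at size at most $c+1\leq N$. Adding direct summands and passing to a generic system of size $N$ cannot increase its dimension. Every stress kernel contains every tight subspace, so (T2) holds.

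By Theorem \ref{thm:sound}, it remains to treat the case in which (T3) fails. Then there is an obstruction $(K,K',L',W)$ of size $N$, and $M(K)$ contains a generic matrix. We will replace $W$ by a system of size at most $2d^2c^2$. Proposition \ref{prop:key} and Lemma \ref{lem:amb} then finish the proof.

Let $V$ be a generic system of size one and let $E_1,\ldots,E_{nd}$ be a basis of the systems of size one. Put
\[
A_r=C_{K/K'}(V)^{-1}C_{K/K'}(E_r),\qquad B_r=C_{K/L'}(V)^{-1}C_{K/L'}(E_r).
\]
These matrices have order at most $dc$. Systems of size $b$ can be written as $V\otimes I-\sum_rE_r\otimes Z_r$, with arbitrary $b\times b$ matrices $Z_r$. Up to nonzero constants, the two determinants that define an obstruction are then
\begin{equation}\label{eq:pencils}
\det\Bigl(I-\sum_rA_r\otimes Z_r\Bigr)\qquad\mbox{and}\qquad\det\Bigl(I-\sum_rB_r\otimes Z_r\Bigr).
\end{equation}
For $b=N$ we know that the first can vanish while the second does not.

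Regard $A$ and $B$ as modules over the free algebra on letters $x_1,\ldots,x_{nd}$. By Lemma \ref{lem:module}, $A$ is simple. It is not a composition factor of $B$, since then the first determinant would divide the second. Nor is it the one-dimensional module on which all letters act by zero, since then the first determinant would be constant. The density theorem therefore gives a noncommutative polynomial $f$ without constant term such that $f(A)=I$ and $f(B)$ is nilpotent.

Choose greedily a set $\mathcal{U}$ of words, closed under prefixes, whose values form a basis of the unital algebra generated by the pairs $(A_r,B_r)$. Then $|\mathcal{U}|\leq2d^2c^2$. Without changing $f(A)$ or $f(B)$ we may assume that
\[
f=\sum_{u\in\mathcal{U}}\sum_r\gamma_{ur}\,ux_r .
\]
Index the rows and columns of $Z_r$ by $\mathcal{U}$. Put $1$ in position $(u,ux_r)$ whenever $ux_r\in\mathcal{U}$, put $\gamma_{ur}$ in position $(u,\emptyset)$, and put zeros elsewhere. In each matrix of (\ref{eq:pencils}), the part indexed by nonempty words is unitriangular. Its Schur complement is $I-f(A)$ in the first matrix and $I-f(B)$ in the second. So the two determinants are $0$ and $1$, and we have an obstruction of size $|\mathcal{U}|$.
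\end{proof}

\section{Summary and Discussion}
\label{sec:summary}

The stress test succeeds when the stresses determine the column space of the matrix. When they do not, they still confine it to the stress kernel, and the layer test continues from there through a chain of tight subspaces. If the singularities of each layer stay in place, the completion is unique. If they move, then a large enough multiplicity lets us construct a second completion. This gives a polynomial-time criterion, in every rank, that is sufficient for all patterns and is also necessary for all sufficiently large block versions of any locally completable pattern.

Three questions remain. The first is whether the layer test is necessary already for $N=1$. Our proofs use the extra columns to make the stress kernel tight and to make the map $\varphi$ of Proposition \ref{prop:key} surjective, and we do not know how to do without them. Outside the range of Theorems \ref{thm:main} and \ref{thm:repeat}, a rejection should therefore not be read as a proof that the tested pattern has several completions. The second question is to bound $N_0$ in Theorem \ref{thm:main}. The third is to find an analogue for Gram matrices, where the two factors cannot be varied separately.

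\end{document}
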